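\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\mpc}{\textsf{MPC}\xspace}
\newcommand{\ampc}{\textsf{AMPC}\xspace}
\newcommand{\ex}{\mathbb{E}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\own}{own}
\DeclareMathOperator{\load}{load}

\title{\bf Adaptive Massively Parallel Connectivity of Minor-Free Graphs
in Inverse-Ackermann Rounds and Optimal Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
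We show that the connected components of a graph excluding a fixed minor can be
found, with high probability, in $O(\alpha(n))$ rounds of the Adaptive Massively
Parallel Computation (\ampc) model with linear total space and $n^\delta$ space
per machine. Here $\alpha$ is the inverse Ackermann function. Latypov,
{\L}\k{a}cki, Maus and Uitto obtained $O(\log^* n)$ rounds for forests and
$2^{O(\log^* n)}$ rounds for general graphs, so the bound is new already for
forests. With a constant number of rounds, total space $O(n\lambda_k(n))$
suffices for the same graphs, where $\lambda_k$ is any fixed function in the
sequence $\log,\log^*,\log^{**},\dots$

For an arbitrary graph whose largest clique minor has $h$ vertices, we obtain
$O(\alpha(n)+\log^* h)$ rounds with linear total space, again with high
probability. The algorithm need not know $h$.
\end{abstract}

\tableofcontents

\section{Introduction}

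In the Adaptive Massively Parallel Computation (\ampc) model~\cite{BDE21,BDE20},
a collection of machines with $S$ words of memory each computes in synchronous
rounds. In a round, a machine reads $O(S)$ words from a shared hash table that
was written in the previous round, and writes $O(S)$ words to a new table. Each
read may depend on the answers to earlier reads of the same round. This is what
separates the model from \mpc. The \emph{total space} is $S$ times the number of
machines, so it also bounds the number of reads in a round. For a graph with $n$
vertices and $m$ edges we take $S=n^\delta$, where $\delta\in(0,1)$ is any
constant, and we call total space $O(m+n)$ \emph{optimal}.

Connected components can be found in $O(1)$ rounds with total space
$O(m+n\log^2 n)$~\cite{BDE20}. On sparse graphs this is not optimal. Latypov,
{\L}\k{a}cki, Maus and Uitto~\cite{LLMU23} gave algorithms with optimal space
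that repeatedly shrink the graph and spend the freed space on an exponentially
stronger shrinking step. Such a process takes about $\log^* n$ steps, even on a
forest. We ask whether these steps are necessary, and show that on forests, and
on all graphs with an excluded minor, they are not.

\subsection{Our Contributions}

Let $\lambda_1(n)=\lceil\log_2 n\rceil$, $\lambda_2(n)=\log^* n$,
$\lambda_3(n)=\log^{**}n$, and so on, and let $\alpha(n)$ be the least $k$ with
$\lambda_k(n)\le3$. Section~\ref{sec:prelim} has the formal definitions. With
high probability (w.h.p.) means with probability at least $1-n^{-c}$ for any
desired constant $c$.

\begin{theorem}\label{thm:minor}
Fix an integer $h$. For every $1\le k\le\alpha(n)$ there is a randomized
$O(k)$-round \ampc algorithm with total space $O(n\lambda_k(n))$ that w.h.p.\
computes the connected components of any $n$-vertex graph with no $K_h$ minor.
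In particular, $O(\alpha(n))$ rounds suffice with optimal total space. The
constant in the space bound depends on $h$.
\end{theorem}

For forests, Theorem~1.1 of~\cite{LLMU23} gives $O(k)$ rounds with total space
$O(n\log^{(k)}n)$, where $\log^{(k)}$ is the $k$-fold logarithm, and hence
$O(\log^* n)$ rounds with optimal space. In that tradeoff a constant number of
further rounds applies one more logarithm to the space overhead. In
Theorem~\ref{thm:minor} it moves the overhead down a full level of the inverse
Ackermann hierarchy. The theorem also covers planar graphs and graphs of bounded
genus or bounded treewidth, and it needs no embedding or decomposition as input.

Our second result applies to every graph. The \emph{Hadwiger number} of a graph
is the largest $h$ for which it has a $K_h$ minor.

\begin{theorem}\label{thm:general}
There is a randomized \ampc algorithm with total space $O(m+n)$ that w.h.p.\
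computes the connected components of any $n$-vertex, $m$-edge graph in
$O(\alpha(n)+\log^* h)$ rounds, where $h$ is the Hadwiger number of the graph.
The algorithm is not given $h$, and the hidden constants do not depend on $h$.
\end{theorem}

Theorem~1.2 of~\cite{LLMU23} gives $2^{O(\log^* n)}$ rounds with optimal space in
expectation. Since $h\le n$, our bound is smaller for every graph, and it is
$o(\log^* n)$ whenever $\log^* h=o(\log^* n)$. We do not obtain $O(\alpha(n))$
rounds for graphs with large clique minors, and we prove no lower bound.

\subsection{Motivation \& Related Work}

In \mpc with $S=n^\delta$, the 1-vs-2 cycles conjecture asserts that
connectivity needs $\Omega(\log n)$ rounds already on disjoint cycles, which have
no $K_4$ minor. Excluding a minor is therefore not expected to help in that
model. The situation changes if a straight-line planar drawing is part of the
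input: then $O(1)$ rounds and linear space suffice~\cite{HT23,CZ24}. For forests
of diameter $D$ there is an $O(\log D)$-round \mpc algorithm with optimal
space~\cite{BLMOU23}. In \ampc with optimal space, the best published bounds that
we know of for forests, planar graphs and general graphs are those
of~\cite{LLMU23}.

We use several known ideas. Truncated runs of Prim's algorithm, stopped by random
ranks, come from Behnezhad et al.~\cite{BDE20}. Contracting each small component
onto the vertices of the highest rank present in it is the forest step
of~\cite{LLMU23}. Spacing scales by successive levels of the Ackermann function
is a classical device for range queries, circuits and parallel
algorithms~\cite{Yao82,CFL85,BV93}. The sparsity of contractions of minor-free
graphs has been used for spanning trees~\cite{Mar04} and, with random centers,
for local algorithms~\cite{LRR16}. We also use the resampling argument of
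Clarkson and Shor~\cite{CS89}. Section~\ref{sec:general} follows~\cite{LLMU23} in
combining ranked searches with the edge sampling of Karger, Klein and
Tarjan~\cite{KKT95}. Its two-step iteration is in the spirit of the congested
clique algorithm of Ghaffari and Parter~\cite{GP16}.

\subsection{Technical Challenges}

A long cycle can be shrunk by any factor $s$ at constant cost per vertex: sample
vertices with probability $1/s$, and let each sampled vertex walk to the next
one~\cite{BDE21}. The right value of $s$ depends on the length of the cycle,
which is unknown. Trying $s=2,4,8,\dots$ in parallel has logarithmic cost. We try
only $s=A_i(0),A_i(1),\dots$, where $A_i$ is the $i$-th Ackermann function. On a
component of size $W$ this costs $\lambda_i(W)$ per vertex. The best of these
rates shrinks the component by a factor of about $\lambda_{i-1}(W)$, which pays
for the denser sequence $A_{i-1}$ in the next phase. After $k$ phases we arrive
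at $A_1(j)=2^j$, and the component is essentially gone.

The main difficulty is to shrink by an arbitrary factor at constant cost when
there is no cycle to walk along. The shrinking step of~\cite{LLMU23} for general
graphs costs $\log s$ per edge, which is too much here. We assign every vertex to
the first sampled vertex that Prim's algorithm reaches from it. Running all these
searches would cost about $s$ per vertex. Instead, each sampled vertex lists its
own class, simulating the searches that start in or next to the class and reading
no vertex twice. A single vertex may still be read by many sampled vertices. To
bound the total, we slice the searches by their remaining length. Each slice
defines a minor of the graph, and the reads in the slice are charged to the edges
of that minor.

\section{Preliminaries}\label{sec:prelim}

Throughout, $n$ is the number of vertices of the original input, assumed large,
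and $L=\lceil\log_2 n\rceil$. All graphs are simple and have at most $n$
vertices, and ``w.h.p.'' always refers to $n$. Hidden constants may depend on
$\delta$ and on the exponent of the failure probability, but not on $k$.

The \emph{volume} of a vertex set $U$ is $\vol(U)=\sum_{u\in U}\deg(u)$, the
number of half-edges at $U$. To draw a \emph{$p$-sample}, we mark every half-edge
independently with probability $p$ and take the vertices that have a marked
half-edge.

Let $\rho(G)$ be the least $\rho\ge1$ such that every minor $G'$ of $G$ has at
most $\rho|V(G')|$ edges. Taking minors does not increase $\rho$, and forests
have $\rho=1$. A graph of Hadwiger number $h\ge2$ has
$\rho=O(h\sqrt{\log h})$~\cite{Kos84,Tho84}. A graph with $m\ge1$ edges has
$\rho^2\le m$, because a minor with $v$ vertices and $e\le v^2$ edges satisfies
$(e/v)^2\le e\le m$.

Define $A_0(j)=2j$, and for $i\ge1$ define $A_i(0)=1$ and
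$A_i(j+1)=A_{i-1}(A_i(j))$. Thus $A_1(j)=2^j$, and $A_2(j)$ is a tower of $j$
twos. Let
\[
\lambda_i(x)=\min\{j\ge0: A_i(j)\ge x\},\qquad
\alpha(n)=\min\{k\ge1:\lambda_k(n)\le3\}.
\]

\begin{observation}\label{obs:ack}
(a) For $i\ge1$ and $j\ge0$ we have $A_i(j+1)\ge2A_i(j)$.
(b) For $i\ge0$ and integers $r,y\ge1$ we have $A_i(ry)\ge rA_i(y)$.
\end{observation}
\begin{proof}
If $A_{i-1}(y)\ge2y$ for all $y\ge1$, then (a) holds for $i$, and so
$A_i(y)\ge2^y\ge2y$. This proves (a) by induction. Part (b) is an equality for
$i=0$. For $i\ge1$ it follows from (a), as $2^{(r-1)y}\ge r$.
\end{proof}

Since $A_{k+1}(3)=A_k(4)\ge2A_k(3)$, we have $\alpha(n)\le L$. This is enough for
all union bounds over rounds below. We use two standard tail bounds.

\begin{lemma}[Chernoff; McDiarmid~\cite{McD89}]\label{lem:conc}
(a) A sum of independent $[0,1]$-valued variables with mean at most $\mu$ exceeds
$2\mu+a$ with probability at most $e^{-a/3}$.
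(b) Let $f$ be a function of at most $n$ independent variables, such that
changing one variable changes $f$ by at most $\gamma$. Then
$\Pr(f\ge\ex f+a)\le\exp(-2a^2/(n\gamma^2))$. In particular, if
$\gamma=L^{O(1)}$, then $f\le\ex f+n/L^2$ w.h.p.
\end{lemma}

Sorting and prefix sums take $O(1)$ rounds and linear space~\cite{GSZ11}. Hence
so do building adjacency lists, taking subgraphs, and contracting the parts of a
given partition, where we discard loops and parallel edges. We contract only
connected sets, so each graph we produce is a minor of the input. The current
graph, and the map from input vertices to current vertices, are copied from round
to round.

The adaptive steps are carried out by \emph{workers}. A worker is a sequential
procedure that reads from the table and writes some output. Its \emph{cost} is
the number of words it reads and writes.

\begin{observation}\label{obs:workers}
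Let $T\ge n$. A set of workers of total cost $O(T)$, each of cost $L^{O(1)}$, can
w.h.p.\ be executed in $O(1)$ rounds with total space $O(T)$.
\end{observation}
\begin{proof}
Assign each worker to one of $\lceil T/S\rceil$ machines at random. The cost on a
machine is a sum of independent terms bounded by $L^{O(1)}$, with mean $O(S)$. By
Lemma~\ref{lem:conc}(a) it is $O(S)$ w.h.p.
\end{proof}

Our algorithms end with a call to the following result.

\begin{theorem}[{\cite[Theorem 1]{BDE20}}]\label{thm:bde}
The connected components of a graph with $N$ vertices and $M$ edges can be
computed in $O(1)$ \ampc rounds with total space $O(M+N\log^2N)$, with high
probability in $N$.
\end{theorem}

Before calling it we discard isolated vertices and then pad the graph, if
necessary, to $\lceil n/L^2\rceil$ vertices. On a graph with $N$ non-isolated
vertices the call then succeeds w.h.p.\ in $n$ and uses total space
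$O(n+M+NL^2)$.

\section{Minor-Free Connectivity}\label{sec:minor}

This section proves the following form of Theorem~\ref{thm:minor}, in which the
dependence on the excluded minor is explicit.

\begin{proposition}\label{prop:main}
Let $G$ have at most $n$ vertices and $m$ edges, let $\rho=\rho(G)$, and let
$1\le k\le\alpha(n)$. Algorithm~\ref{alg:minor} runs in $O(k)$ rounds and w.h.p.\
computes the connected components of $G$ with total space
$O(n+\rho^2m\lambda_k(n))$.
\end{proposition}

Order the edges of a graph lexicographically by the identifiers of their
endpoints, and call earlier edges \emph{lighter}. The \emph{Prim order} of a
vertex $x$ lists its component as $x_1=x,x_2,\dots$, where $x_{i+1}$ is the outer
endpoint of the lightest edge leaving $\{x_1,\dots,x_i\}$.

\begin{definition}[Cells]
Let $Z$ be a set of vertices, called \emph{roots}. A component is \emph{rooted}
if it meets $Z$. For $x$ in a rooted component, $\own(x)$ is the first root in
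the Prim order of $x$, and $P(x)$ is the set of vertices that precede it. The
\emph{cell} of a root $z$ is $\{x:\own(x)=z\}$. For $x$ in an unrooted component
we set $P(x)=\emptyset$.
\end{definition}

\begin{algorithm}[ht]
\caption{Connected components in $O(k)$ rounds.}\label{alg:minor}
\begin{algorithmic}[1]
\State Call a vertex \emph{heavy} if its degree exceeds $L^2$. Let $H$ be $G$
without its heavy vertices, and set aside the isolated vertices of
$H$.\label{l:heavy}
\State Compute roots and cells in $H$ by Lemma~\ref{lem:large}, with
$Y=\emptyset$ and $p=L^{-2}$. Remove the rooted components from
$H$.\label{l:large}
\For{$i=k,k-1,\dots,1$}\Comment{phase $i$}
  \State For $j=0,\dots,\lambda_i(L^6)$ in parallel, draw an independent
  $1/A_i(j)$-sample $Z_j$ of $H$ and list its cells.
  \State In each component of $H$, contract the cells of $Z_j$ for the largest
  $j$ such that $Z_j$ meets the component. Set aside isolated vertices.
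\EndFor
\State Every vertex of $H$ reads its whole component. Contract these components
and set them aside.\label{l:brute}
\State In $G$, contract the cells of line~\ref{l:large} and the pieces that were
set aside. Merge each such piece that has a heavy neighbor into one of
them.\label{l:merge}
\State Apply Theorem~\ref{thm:bde} to the resulting graph.
\end{algorithmic}
\end{algorithm}

\paragraph{High level view on the algorithm.}
Line~\ref{l:large} cuts all large components into few cells. The components that
it misses have polylogarithmic size, and the $k$ phases together with
line~\ref{l:brute} identify them completely. Heavy vertices are few and can wait
until the end. Both line~\ref{l:large} and the phases rely on listing cells at a
cost that does not grow with the sampling rate $1/p$, so we begin there.

\subsection{Query complexity}

In this subsection $H$ is a graph without isolated vertices, $W=\vol(V(H))$ and
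$\rho=\rho(H)$. We first describe how the searches from different vertices
overlap.

\begin{lemma}\label{lem:blocks}
The non-root vertices of the rooted components can be partitioned into connected
sets, called \emph{blocks}, with the following properties. Each block has a
\emph{parent}, which is a block or a root, and is joined to it by an edge.
Following parents from the block of $x$ leads to $\own(x)$, and $P(x)$ is the
union of the blocks on the way, including the block of $x$.
\end{lemma}
\begin{proof}
Let $P(x)=\{x_1,\dots,x_r\}$ with $r\ge1$, and let $e_i$ be the edge that adds
$x_{i+1}$, so that $x_{r+1}=\own(x)$. Let $e_a$ be the heaviest of
$e_1,\dots,e_r$. Put $B=\{x_1,\dots,x_a\}$ and $x'=x_{a+1}$.

The set $B$ is connected by edges lighter than $e_a$, and $e_a$ is the lightest
edge leaving $B$. So the search from any $y\in B$ first exhausts $B$, and from
then on agrees with the search from $x$. Hence $P(y)=P(x)$ and $\own(y)=\own(x)$.

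For $a<i\le r$, the edge $e_i$ is lighter than every edge leaving $B$. It is
therefore also the lightest edge leaving $\{x_{a+1},\dots,x_i\}$. So the Prim
order of $x'$ begins with $x_{a+1},\dots,x_{r+1}$, which gives
\begin{equation}\label{eq:chain}
P(x)=B\sqcup P(x'),\qquad \own(x)=\own(x').
\end{equation}
By induction on $|P(x)|$, every $y\in P(x)$ has $P(y)\subseteq P(x)$. In
particular $P(y)\ne P(x)$ for $y\in P(x')$. Any $y$ with $P(y)=P(x)$ lies in
$P(x)$, so $B=\{y:P(y)=P(x)\}$. The sets $B$ are thus the classes of an
equivalence relation, and we take them as blocks. The vertex $x'$ depends only on
$B$. Let the parent of $B$ be $x'$ if it is a root, and the block of $x'$
otherwise. Iterating \eqref{eq:chain} finishes the proof.
\end{proof}

So each cell is a tree of blocks hanging from its root. In particular, cells are
connected.

To list the cells we start one worker at each root $z$. It keeps a set of known
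members of its cell, initially $\{z\}$. For each neighbor $x$ of a known member,
it finds $\own(x)$ by simulating the search from $x$, and adds $x$ if
$\own(x)=z$. Since the cell is connected, all of it is found. The worker stores
every adjacency list that it reads, together with the root status of its entries.
The search from $x$ needs only the lists of $P(x)$. So the cost of the worker is
$O(\deg(z)+\vol(R(z)))$, where
\[
R(z)=\bigcup\{P(x): x\text{ has a neighbor in the cell of }z\}.
\]
Let $\load(u)$ be the number of roots $z$ with $u\in R(z)$, and put
\[
Q(Z)=\sum_{z\in Z}\vol(R(z))=\sum_u\deg(u)\load(u).
\]
Listing all cells costs $O(\vol(Z)+Q(Z))$. Call $d(u)=\vol(P(u))$ the
\emph{depth} of $u$. The next lemma is the central estimate.

\begin{lemma}[Queries at bounded depth]\label{lem:slice}
For every set of roots $Z$ and every $D>0$,
\[
\sum_{u:\,d(u)\le D}\deg(u)\load(u)\le2\rho\,(W+D|Z|).
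\]
\end{lemma}
\begin{proof}
Only vertices in blocks have positive load. For a block $B$, let $U(B)$ be the
union of $B$ and all its descendants. This set is connected. By
Lemma~\ref{lem:blocks}, a vertex $u\in B$ lies in $P(x)$ exactly when
$x\in U(B)$. So $\load(u)$ is the number of cells that contain a neighbor of a
vertex of $U(B)$. Load and depth are constant on $B$, and we write $\load(B)$ and
$d(B)$.

For an integer $\tau\ge1$, let $\mathcal B_\tau$ be the set of blocks with
\[
d(B)-\vol(B)<\tau\le d(B).
\]
Each block $B$ lies in exactly $\vol(B)$ of these sets. Proper ancestors of $B$
have depth at most $d(B)-\vol(B)$, so no block of $\mathcal B_\tau$ is an
ancestor of another. The sets $U(B)$ with $B\in\mathcal B_\tau$ are therefore
disjoint. After they are removed, what remains of each cell is connected and
contains the root. Contract each of these sets $U(B)$ and each of these
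remainders, and delete the unrooted components. We obtain a minor $H_\tau$ of $H$
with $|\mathcal B_\tau|+|Z|$ vertices, each of which lies within one cell.

For $B\in\mathcal B_\tau$, the degree of $U(B)$ in $H_\tau$ is at least
$\load(B)$. Indeed, the cell containing $B$ supplies one neighbor, namely its
remainder, which contains the parent of $B$. Every other cell counted by
$\load(B)$ also supplies a neighbor, and different cells supply different
neighbors. Hence
\[
\sum_{B\in\mathcal B_\tau}\load(B)\le2|E(H_\tau)|
\le2\rho\,(|\mathcal B_\tau|+|Z|).
\]
Sum this over $\tau=1,\dots,\lfloor D\rfloor$. On the left, each block with
$d(B)\le D$ appears $\vol(B)$ times. On the right,
$\sum_\tau|\mathcal B_\tau|\le W$.
\end{proof}

For a $p$-sample, $|Z|$ is about $pW$ and typical depths are about $1/p$, so the
bound is linear. The largest depth, however, exceeds $1/p$ by a logarithmic
factor. Resampling in the manner of~\cite{CS89} removes this loss.

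\begin{lemma}[Expected number of queries]\label{lem:expected}
Let $Y$ be a fixed vertex set, let $0<p\le1$, and let $Z$ be the union of $Y$ and
a $p$-sample. Then $\ex Q(Z)=O(\rho\,(W+|Y|/p))$. If $Y=\emptyset$, the expected
cost of listing the cells is $O(\rho W\min\{1,pW\})$.
\end{lemma}
\begin{proof}
\emph{Keep} each marked half-edge independently with probability $1/2$. Let
$Z'\subseteq Z$ consist of $Y$ and the vertices with a kept half-edge. Primes
denote quantities defined by $Z'$. Let $I_u$ be the indicator of the event that
no half-edge at $P'(u)$ is marked.

First condition on the marks. Suppose $u\in R(z)$, so that some edge $xy$ has
$u\in P(x)$ and $\own(y)=z$. By Lemma~\ref{lem:blocks}, $\own(x)=\own(u)$. With
probability at least $1/4$, both $z$ and $\own(u)$ belong to $Z'$. In that case
$P'(x)=P(x)$, $P'(u)=P(u)$ and $\own'(y)=z$, so $u\in R'(z)$ and $I_u=1$. Summing
over $z$ and averaging over the marks gives
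\[
\ex[\load(u)]\le4\,\ex[\load'(u)\,I_u].
\]

Now condition instead on the set of kept half-edges. This fixes $\load'(u)$ and
$P'(u)$. Every half-edge that is not kept is marked independently with
probability $\frac{p/2}{1-p/2}\ge p/2$. None of the $d'(u)$ half-edges at $P'(u)$
is kept, so $I_u=1$ with probability at most $e^{-pd'(u)/2}$. Group the vertices
of positive load by $r=\lceil pd'(u)\rceil\ge1$, and apply Lemma~\ref{lem:slice}
to $Z'$ with $D=r/p$:
\[
\ex Q(Z)\le4\,\ex\sum_u\deg(u)\load'(u)\,e^{-pd'(u)/2}
\le8\rho\sum_{r\ge1}e^{-(r-1)/2}\Big(W+\frac rp\,\ex|Z'|\Big).
\]
Since $\ex|Z'|\le|Y|+pW/2$, the first claim follows.

For $Y=\emptyset$ this bounds the expected cost by $O(\rho W)$. Moreover, each
worker costs $O(W)$ and $\ex|Z|\le pW$, which gives the bound $O(pW^2)$.
\end{proof}

\subsection{Large components}

In a large component a cell may not fit on a machine, and a single vertex may lie
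on so many searches that $Q(Z)$ is not concentrated. We avoid both problems by
making all such vertices roots.

In this subsection $H$, $W$ and $\rho$ are as above, and $H$ has maximum degree
at most $L^2$. Let $\Lambda(x)$ consist of the first $L^4$ vertices in the Prim
order of $x$, or of the whole component if it is smaller. Then
$\vol(\Lambda(x))\le L^6$.

\begin{lemma}\label{lem:scout}
In $O(1)$ rounds and total space $O(n+W)$ we can w.h.p.\ find a set $X$ of at
most $2W/L^2+L^6$ vertices such that every vertex outside $X$ lies in
$\Lambda(x)$ for at most $L^8$ vertices $x$.
\end{lemma}
\begin{proof}
Select each vertex independently with probability $L^{-6}$. W.h.p.\ at most
$2W/L^6+L^2$ vertices are selected. Each selected $x$ computes $\Lambda(x)$ at
cost $O(L^6)$, and $X$ is the union of these sets. A vertex that lies in more
than $L^8$ sets $\Lambda(x)$ is missed with probability at most $e^{-L^2}$.
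\end{proof}

\begin{lemma}[Global number of queries]\label{lem:large}
Let $H$ have no isolated vertices and maximum degree at most $L^2$. Let
$Y\subseteq V(H)$ and $L^{-2}\le p\le1$. In $O(1)$ rounds and total space
$O(n+\rho W+\rho|Y|/p)$ we can w.h.p.\ compute a set of roots $Z\supseteq Y$ and
all its cells, such that $|Z|=O(|Y|+pW+L^6)$ and every component with at least
$L^4$ vertices is rooted.
\end{lemma}
\begin{proof}
Compute $X$ by Lemma~\ref{lem:scout} and condition on a successful outcome. Let
$Z$ be the union of $X$, $Y$ and a $p$-sample. The bound on $|Z|$ follows from
Lemma~\ref{lem:conc}(a).

Call $x$ \emph{settled} if $\Lambda(x)$ contains a root. If $|\Lambda(x)|=L^4$,
then $x$ is unsettled with probability at most $(1-p)^{L^4}\le e^{-L^2}$. So
w.h.p.\ every component with at least $L^4$ vertices is rooted, and every vertex
of a rooted component is settled. Call this event $\mathcal E$. It remains to
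check the two conditions of Observation~\ref{obs:workers}.

\emph{Cost of one worker.} Assume $\mathcal E$. If $x\ne z$ is in the cell of
$z$, then $P(x)\subseteq\Lambda(x)$ contains a neighbor of $z$. This neighbor is
not a root, so it is outside $X$. The cell therefore has at most
$1+L^2\cdot L^8$ vertices, and $\vol(R(z))\le(1+L^{10})\cdot L^2\cdot L^6$.

\emph{Total cost.} We have $|X|/p\le2W+L^8$ and
$\rho L^8\le\rho^2+L^{16}\le W+L^{16}$. So Lemma~\ref{lem:expected} gives
$\ex Q(Z)=O(n+\rho W+\rho|Y|/p)$. Say that an ordered pair $(x,y)$ of adjacent
\emph{settled} vertices \emph{witnesses} $(u,z)$ if $u\in P(x)$ and $\own(y)=z$.
Let $\tilde Q$ be the sum of $\deg(u)$ over all pairs $(u,z)$ that have a
witness. Always $\tilde Q\le Q(Z)$, and equality holds under $\mathcal E$.

The value $\tilde Q$ is a function of the independent indicators of $v\in Z$ for
$v\notin X\cup Y$. Changing the indicator of $v$ can change what $(x,y)$
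witnesses only if $v\in\Lambda(x)\cup\Lambda(y)$. There are at most $2L^{10}$
such ordered adjacent pairs. Each of them accounts for at most
$\vol(\Lambda(x))\le L^6$ in $\tilde Q$, before and after the change. So
$\tilde Q$ changes by at most $2L^{16}$. By Lemma~\ref{lem:conc}(b), w.h.p.\
$Q(Z)=\tilde Q\le\ex Q(Z)+n$.
\end{proof}

\subsection{Measure of progress (small components)}

We turn to the phases of Algorithm~\ref{alg:minor}. Fix a phase $i\ge1$ and a
component $C$ at its start, of volume $W$ with $2\le W\le L^6$. Write
$s_j=A_i(j)$, and let $\rho=\rho(G)$, so that $\rho(C)\le\rho$. As $s_0=1$, the
sample $Z_0$ contains every vertex, and the contraction in $C$ is well defined.

\begin{lemma}\label{lem:phasecost}
The expected cost of listing cells in $C$ during phase $i$ is
$O(\rho W\lambda_i(W))$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:expected}, the cost for $Z_j$ has expectation
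$O(\rho W\min\{1,W/s_j\})$. By Observation~\ref{obs:ack}(a),
$\sum_j\min\{1,W/s_j\}\le\lambda_i(W)+2$. Finally, $\lambda_i(W)\ge1$.
\end{proof}

The next lemma shows that a phase shrinks $C$ enough to pay for the following
one.

\begin{lemma}\label{lem:progress}
Let $W'$ be the volume of $C$ after phase $i$. Then $W'\le W$ and
\[
\ex[W'\lambda_{i-1}(W')]\le8\rho W.
\]
\end{lemma}
\begin{proof}
Let $\nu$ be the number of vertices of $C$ after the phase. The contracted
component is a minor of $C$, so $W'\le W$ and $W'\le2\rho\nu$. It suffices to
show that $\lambda_{i-1}(W)\,\ex\nu\le4W$.

Let $j_0=\lambda_i(W)-1$, so that $s_{j_0}<W\le s_{j_0+1}$, and put
$y_j=W/s_{j+1}$. If $Z_j$ is the sample used in $C$, then $\nu=|Z_j\cap C|$, and
$\ex|Z_j\cap C|\le W/s_j$. For $j<j_0$, the algorithm also draws $Z_{j+1}$, and
it uses $Z_j$ only if $Z_{j+1}$ misses $C$. This event is independent of $Z_j$
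and has probability at most $e^{-y_j}$. Therefore
\[
\ex\nu\le\sum_{j<j_0}\frac W{s_j}e^{-y_j}+\sum_{j\ge j_0}\frac W{s_j}
\le\sum_{j<j_0}\frac W{s_j}e^{-y_j}+\frac{2W}{s_{j_0}}.
\]
Since $A_{i-1}(s_j)=s_{j+1}$, Observation~\ref{obs:ack}(b) gives
$A_{i-1}(\lceil y_j\rceil s_j)\ge W$. Thus
$\lambda_{i-1}(W)\le\lceil y_j\rceil s_j$ for every $j\ge0$. For $j=j_0$ this
says $\lambda_{i-1}(W)\le s_{j_0}$. For $j<j_0$ we have
$y_j\ge2^{j_0-1-j}\ge1$, so $\lambda_{i-1}(W)\le2y_js_j$. The function $ye^{-y}$
is decreasing for $y\ge1$, and we conclude that
\[
\lambda_{i-1}(W)\,\ex\nu\le2W\sum_{j<j_0}y_je^{-y_j}+2W
\le2W\sum_{r\ge0}2^re^{-2^r}+2W\le4W.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minor}}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
\textbf{Large components.} By Lemma~\ref{lem:large}, line~\ref{l:large} w.h.p.\
uses total space $O(n+\rho m)$ and produces $O(m/L^2+L^6)$ cells. Each remaining
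component has fewer than $L^4$ vertices, and hence volume at most $L^6$.
Condition on such an outcome.

\textbf{Small components.} Consider one remaining component, and let $W$ be its
volume before the first phase. By Lemma~\ref{lem:phasecost}, its expected cost in
phase $k$ is $O(\rho W\lambda_k(n))$. Volumes never increase. So for $i<k$,
Lemma~\ref{lem:progress} for phase $i+1$ and Lemma~\ref{lem:phasecost} for phase
$i$ bound its expected cost in phase $i$ by $O(\rho^2W)$. This argument involves
only two consecutive phases, so constants do not accumulate. In
line~\ref{l:brute}, a component of volume $W'$ costs
$O((W')^2)=O(W'\lambda_0(W'))$. By Lemma~\ref{lem:progress} for phase $1$, this
has expectation $O(\rho W)$.

The volumes sum to at most $2m$. So each phase, and line~\ref{l:brute}, has
expected total cost $O(\rho^2m\lambda_k(n))$. Different components evolve
independently, and each contributes at most $L^{O(1)}$ to the cost of a step. By
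Lemma~\ref{lem:conc}(b), w.h.p.\ no step exceeds its expected cost by more than
$n$, and Observation~\ref{obs:workers} applies.

The remaining work in a phase fits in the same space. A phase has $O(\log L)$
samples, so the memberships of a vertex fit in one word. The worker for
$z\in Z_j$ writes $(x,j,z)$ for each $x$ in its cell. Every vertex of a component
that meets $Z_j$ receives such a triple. So it suffices to sort the triples and
keep, for each $x$, the one with the largest $j$. A phase thus takes $O(1)$
rounds.

\textbf{Final step.} Each piece that was set aside is a connected component of
$G$ minus its heavy vertices. In line~\ref{l:merge} it either joins a heavy
vertex or becomes isolated. There are at most $2m/L^2$ heavy vertices, so
$O(m/L^2+L^6)$ non-isolated vertices remain. Theorem~\ref{thm:bde} then needs
total space $O(n+m)$. Only connected sets were contracted, so its output gives
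the components of $G$.
\end{proof}

A graph with no $K_h$ minor, for fixed $h$, has $\rho=O(1)$ and $m\le\rho n$.
Since $\lambda_{\alpha(n)}(n)\le3$, Theorem~\ref{thm:minor} follows.

\section{General Graphs}\label{sec:general}

To prove Theorem~\ref{thm:general} we must absorb the factor $\rho^2$ in
Proposition~\ref{prop:main}. We do so by first reducing the number of
non-isolated vertices to $O((m+n)/\rho^3)$, in $O(1+\log^*\rho)$ rounds.

The reduced graph has to be a minor of the input. The shrinking procedure
of~\cite{BDE20,LLMU23} does not guarantee this, as it splits vertices and merges
sets that need not be connected. We use the following variant, which is proved in
Section~\ref{sec:partition}.

\begin{lemma}[\textsc{Partition}]\label{lem:partition}
Let $H$ have $M$ edges and let $2\le t\le L^2$ be an integer. In $O(1)$ rounds
and total space $O(n+M\log t)$ we can w.h.p.\ partition $V(H)$ into connected
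sets, each labeled \emph{open} or \emph{closed}, such that every closed part is a
component of $H$ and there are $O((M+n)/t)$ open parts.
\end{lemma}

\begin{algorithm}[ht]
\caption{One shrinking iteration on a graph $G$, with parameter $b$.}
\label{alg:shrink}
\begin{algorithmic}[1]
\State Let $q=\lfloor\sqrt b\rfloor$ and $t=\min\{2^q,L^2\}$.
\State Form $H_1$ on $V(G)$ by taking each edge independently with probability
$1/q$.
\State $\mathcal P_1\gets\textsc{Partition}(H_1,t)$.
\State Form $H_2$ from $G$ by deleting the open parts of $\mathcal P_1$ and
contracting the closed parts.
\State $\mathcal P_2\gets\textsc{Partition}(H_2,t)$, with parts viewed as subsets
of $V(G)$.
\State Contract the open parts of $\mathcal P_1$ and all parts of $\mathcal P_2$.
Merge each closed part of $\mathcal P_2$ into an adjacent open part of
$\mathcal P_1$, if there is one.
\end{algorithmic}
\end{algorithm}

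\subsection{Running Time}

\begin{lemma}\label{lem:iteration}
There is a constant $c\ge1$ with the following property. Let $T\ge n$ and
$4\le b\le L^2$, and let $G$ have at most $T$ edges and at most $T/b$
non-isolated vertices. Then Algorithm~\ref{alg:shrink} takes $O(1)$ rounds, and
w.h.p.\ it uses total space $O(T)$, contracts only connected sets, and leaves at
most $cT/t$ non-isolated vertices.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:conc}(a), $H_1$ has at most $3T/q$ edges w.h.p.

For $H_2$ we need a high-probability form of the sampling lemma of~\cite{KKT95},
which has a short standard proof. Put $N=T/b\ge n/L^2$. Suppose that more than
$4Nq$ edges of $G$ join different components of $H_1$. Some bipartition of these
components cuts at least half of those edges. So $G$ has a cut with more than
$2Nq$ edges, none of which is in $H_1$. The non-isolated vertices have at most
$2^N$ bipartitions, so this has probability at most $2^Ne^{-2N}$. The closed
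parts of $\mathcal P_1$ are components of $H_1$. Hence w.h.p.\ $H_2$ has at most
$4Nq\le4T/q$ edges.

As $\log_2t\le q$, both calls to \textsc{Partition} use total space $O(T)$, and
together they produce $O(T/t)$ open parts. All parts are connected in $G$. A
closed part of $\mathcal P_2$ is a component of $H_2$, so every edge of $G$ that
leaves it ends in an open part of $\mathcal P_1$. It is therefore merged into an
open part or becomes isolated.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $\rho=\rho(G)$ for the input graph $G$, and let
$f(b)=2^{\lfloor\sqrt b\rfloor}/c$. Fix a constant $b_0\ge4$ such that
$f(b)\ge b$ and $f(f(b))\ge2^b$ for all $b\ge b_0$. Put $T=b_0(m+n)$ and start
with $b=b_0$, so that Lemma~\ref{lem:iteration} applies.

Run Algorithm~\ref{alg:shrink} repeatedly. If an iteration has $t=L^2$, then
$O(T/L^2)$ non-isolated vertices remain, and we finish by Theorem~\ref{thm:bde}
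with total space $O(T)$. Otherwise we replace $b$ by $f(b)=t/c\le L^2$, and the
hypotheses of Lemma~\ref{lem:iteration} hold again. After $2r$ iterations we have
either finished or reached $b\ge A_2(r)$.

So after $O(1+\log^*\rho)$ iterations we may assume $b\ge\rho^3$. The current
graph is a minor of $G$, and from then on it has at most
$\rho T/b\le T/\rho^2$ edges. By Proposition~\ref{prop:main},
Algorithm~\ref{alg:minor} with $k=\alpha(n)$ w.h.p.\ solves it with total space
$c'T$, for a constant $c'$ that does not depend on $\rho$.

Since $\rho$ is unknown, we make an \emph{attempt} after every $\alpha(n)$
iterations. An attempt runs Algorithm~\ref{alg:minor} with $k=\alpha(n)$ on a
copy of the current graph, with total space $c'T$. A machine that would exceed
its limit stops and writes a flag. If any flag is written, we abandon the attempt
and resume the iterations. Algorithm~\ref{alg:minor} does not use $\rho$, and
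$\rho$ enters its analysis only in the space bound. So w.h.p.\ no attempt returns
a wrong answer, and the first attempt with $b\ge\rho^3$ succeeds.

Each attempt takes $O(\alpha(n))$ rounds, which we charge to the $\alpha(n)$
iterations before it. The total is $O(\alpha(n)+\log^*\rho)$ rounds. Since
$\rho=O(h^2)$, this is $O(\alpha(n)+\log^*h)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:partition}}\label{sec:partition}

We run the ranked Prim searches of~\cite{BDE20}, truncated at $t$ as
in~\cite{LLMU23}. We use them only to obtain a forest with a few distinguished
vertices. Lemma~\ref{lem:large} then cuts this forest into connected parts.

\begin{proof}
Assume first that $H$ has no isolated vertices and maximum degree at most $L^2$.

\textbf{Searches.} Compute $X$ by Lemma~\ref{lem:scout} and condition on a
successful outcome. Give the vertices of $X$ rank $0$. The rank of any other
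vertex $v$ is the minimum of $\deg(v)$ independent uniform numbers in $(0,1)$.
(W.h.p.\ their first $O(\log n)$ bits decide all comparisons.) Each $x\notin X$
goes through its Prim order $x_1,x_2,\dots$ Write
$V_i=\vol(\{x_1,\dots,x_i\})$. On reaching $x_i$, the search looks up the rank
and the degree of $x_i$ and proceeds as follows.
\begin{enumerate}
\item[(a)] If $x_i$ has smaller rank than $x$, it stops.
\item[(b)] Otherwise, if $V_i\ge t$, it stops.
\item[(c)] Otherwise it reads the adjacency list of $x_i$. If no edge leaves
$\{x_1,\dots,x_i\}$, it outputs this component as a closed part and stops.
\end{enumerate}
On stopping, it writes the edges by which it reached $x_2,\dots,x_i$. Let $Y$
consist of $X$ and the vertices whose search stopped by rule (b).

\textbf{Cost.} The probability that $x$ has the smallest rank among
$x_1,\dots,x_i$ is at most $\deg(x)/V_i$. So $x$ stops by rule (b) with
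probability at most $\deg(x)/t$, and the expected volume that it reads is at most
\[
\sum_{i:\,V_i<t}\deg(x_i)\,\frac{\deg(x)}{V_i}
\le\deg(x)\sum_{j=1}^{t}\frac1j=O(\deg(x)\log t).
\]
A search costs $O(t)$ and visits at most $t$ vertices, so it stays inside
$\Lambda(x)$. The rank of a vertex outside $X$ therefore affects at most $L^8$
searches. By Lemma~\ref{lem:conc}(b), w.h.p.\ the total cost is $O(n+M\log t)$
and
\[
|Y|\le|X|+2M/t+n/L^2=O((M+n)/t).
\]
Observation~\ref{obs:workers} executes the searches in $O(1)$ rounds.

\textbf{Open parts.} Discard the components that were output as closed parts. Let
$F$ be the graph formed by the written edges on the remaining vertices. Every
written edge is the lightest edge across some cut, so $F$ is contained in the
minimum spanning forest of $H$. In particular $\rho(F)=1$.

Every tree of $F$ contains a vertex of $Y$. To see this, let $x$ have the
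smallest rank in its tree, and suppose that $x\notin X$. All vertices reached by
its search lie in the same tree, so the search did not stop by rule (a). Its
component was not discarded, so it did not stop by rule (c). Hence $x\in Y$.

Each isolated vertex of $F$ thus lies in $Y$, and we make it an open part. To the
rest of $F$ we apply Lemma~\ref{lem:large}, with the remaining vertices of $Y$
and $p=1/t$. This uses total space $O(n+M+t|Y|)=O(n+M)$. All trees are rooted, so
the cells cover them. The cells are connected in $H$, and there are
$O(|Y|+M/t+L^6)=O((M+n)/t)$ of them. They are the remaining open parts.

\textbf{Arbitrary degrees.} For a general graph $H$, remove the at most $2M/L^2$
vertices of degree above $L^2$. Make every vertex that is then isolated a closed
part, and partition the rest as above. Next, make every removed vertex an open
part. Merge each closed part that is adjacent to a removed vertex into one such
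vertex. All parts stay connected, the remaining closed parts are components of
$H$, and the number of open parts grows by at most $2M/t$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BLMOU23}
A.~Balliu, R.~Latypov, Y.~Maus, D.~Olivetti, and J.~Uitto.
Optimal deterministic massively parallel connectivity on forests.
\emph{SODA}, 2023.

\bibitem{BDE20}
S.~Behnezhad, L.~Dhulipala, H.~Esfandiari, J.~{\L}\k{a}cki, V.~Mirrokni, and
W.~Schudy. Parallel graph algorithms in constant adaptive rounds: Theory meets
practice. \emph{PVLDB}, 2020. arXiv:2009.11552.

\bibitem{BDE21}
S.~Behnezhad, L.~Dhulipala, H.~Esfandiari, J.~{\L}\k{a}cki, V.~Mirrokni, and
W.~Schudy. Massively parallel computation via remote memory access.
\emph{ACM Trans.\ Parallel Comput.}, 2021. arXiv:1905.07533.

\bibitem{BV93}
O.~Berkman and U.~Vishkin. Recursive star-tree parallel data structure.
\emph{SIAM J.\ Comput.}, 1993.

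\bibitem{CFL85}
A.~K. Chandra, S.~Fortune, and R.~Lipton. Unbounded fan-in circuits and
associative functions. \emph{J.\ Comput.\ Syst.\ Sci.}, 1985.

\bibitem{CZ24}
Y.-J. Chang and D.~W. Zheng. Fully scalable massively parallel algorithms for
embedded planar graphs. \emph{SODA}, 2024. arXiv:2304.07441.

\bibitem{CS89}
K.~L. Clarkson and P.~W. Shor. Applications of random sampling in computational
geometry, II. \emph{Discrete Comput.\ Geom.}, 1989.

\bibitem{GP16}
M.~Ghaffari and M.~Parter. MST in log-star rounds of congested clique.
\emph{PODC}, 2016.

\bibitem{GSZ11}
M.~T. Goodrich, N.~Sitchinava, and Q.~Zhang. Sorting, searching, and simulation
in the MapReduce framework. \emph{ISAAC}, 2011.

\bibitem{HT23}
J.~Holm and J.~T\v{e}tek. Massively parallel computation on embedded planar
graphs. \emph{SODA}, 2023. arXiv:2204.09035.

\bibitem{KKT95}
D.~R. Karger, P.~N. Klein, and R.~E. Tarjan. A randomized linear-time algorithm
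to find minimum spanning trees. \emph{J.\ ACM}, 1995.

\bibitem{Kos84}
A.~V. Kostochka. Lower bound of the Hadwiger number of graphs by their average
degree. \emph{Combinatorica}, 1984.

\bibitem{LLMU23}
R.~Latypov, J.~{\L}\k{a}cki, Y.~Maus, and J.~Uitto. Adaptive massively parallel
connectivity in optimal space. \emph{SPAA}, 2023. arXiv:2302.04033.

\bibitem{LRR16}
R.~Levi, D.~Ron, and R.~Rubinfeld. A local algorithm for constructing spanners in
minor-free graphs. arXiv:1604.07038, 2016.

\bibitem{Mar04}
M.~Mare\v{s}. Two linear time algorithms for MST on minor closed graph classes.
\emph{Archivum Mathematicum}, 2004.

\bibitem{McD89}
C.~McDiarmid. On the method of bounded differences.
\emph{Surveys in Combinatorics}, 1989.

\bibitem{Tho84}
A.~Thomason. An extremal function for contractions of graphs.
\emph{Math.\ Proc.\ Cambridge Philos.\ Soc.}, 1984.

\bibitem{Yao82}
A.~C. Yao. Space-time tradeoff for answering range queries. \emph{STOC}, 1982.

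\end{thebibliography}

\end{document}
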